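# Feature-distributed sparse regression: a short proof for screen-and-clean

Claude

*Autonomous unpublished manuscript*

## Abstract

The screen-and-clean method of Yang, Mahoney, Saunders and Sun fits a sparse linear model by discarding features and then taking sketched Newton steps over the unit $\ell_1$ ball. Their main theorem says that these steps converge linearly to the true coefficients, up to statistical error. It assumes that the coefficients have unit $\ell_1$ norm and survive screening, that the design satisfies a restricted eigenvalue condition, and that the sketches are accurate enough on the associated cone. We prove the theorem in a few lines from a single first-order optimality condition. Under the same assumptions, the argument removes the theorem's restriction on the number of iterations and one of its two error terms, and gives a one-step bound with sharp constants.

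## 1 Introduction

When the columns of a design matrix are stored on different machines, forming its Gram matrix requires a great deal of communication. Yang, Mahoney, Saunders and Sun [9] avoid this cost by screening the columns and transmitting only sketches of those that remain. The sketches drive a constrained quasi-Newton method, whose convergence rate determines the number of rounds of communication. Their main result, [9, Theorem 3.5], bounds this rate. Our goal is to give a short, self-contained proof of it.

The data follow the model

$$\mathbf y=\boldsymbol X\beta^*+\boldsymbol\epsilon,\qquad \boldsymbol X\in\mathbb R^{N\times D},$$

where the support $S$ of $\beta^*$ has at most $s$ elements. As in [9, Section 1], the problem is scaled so that $\|\beta^*\|_1=1$. The benchmark is the lasso estimator $\widehat\beta$, which minimizes $\|\mathbf y-\boldsymbol X\beta\|_2^2$ over the unit $\ell_1$ ball.

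The theorem of [9] involves $\widehat\beta$ twice. It applies only while the error of the iterates exceeds a threshold set by $\|\widehat\beta-\beta^*\|_1$, and the same quantity enters its error bound. We show that $\widehat\beta$ can be left out altogether. Each iterate is feasible, so its difference from $\beta^*$ lies exactly in the cone on which the assumptions are made. It therefore suffices to test the iterate's optimality condition at $\beta^*$. Under the conditions of [9], recalled in Section 3, this approach has the following features:

- The proof consists of one cone inclusion and one chain of inequalities. It uses no auxiliary lemma, no property of the lasso and no stopping time.
- The bound holds at every iteration. The term in $\|\widehat\beta-\beta^*\|_1$ disappears, and the constant in the remaining error term drops from $24$ to $2$.
- The unspecified constant $c_\gamma$ in the contraction factor can be taken to be $1$, and the conditions allow no smaller value.

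**Related work.** The update studied here is the iterative Hessian sketch of Pilanci and Wainwright [6], and our argument is an adaptation of theirs. They add two optimality conditions, one for the sketched problem and one for the original problem, to obtain contraction toward the least squares solution. Their theorem, like its extension to inexact steps [7], is stated in terms of the tangent cone at that solution, so it does not apply under the conditions of [9]. We keep only the first optimality condition and test it at $\beta^*$. The second is replaced by the textbook cone and Hölder estimates for the lasso [2], [4, Chapter 11].

Centering an iteration at the true parameter is also an existing idea. Oymak, Recht and Soltanolkotabi [5, Theorem 1.2] do so for projected gradient descent, in the Euclidean norm, using a bilinear form on the descent cone. Wang, Kolar, Srebro and Zhang [8] do so for a penalized method on sample-distributed data. Convergence up to a tolerance set by the lasso error appears in [1], and a different algorithm for the feature-distributed lasso is analyzed in [3].

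The proceedings text of [9] does not contain the proof of its Theorem 3.5, and we have not seen that proof. Our comparisons are therefore with the statement of the theorem and with the works above. We know of no other proof of the theorem.

## 2 The screen-and-clean approach

The method of [9] has two stages:

1. **Screening:** select a set $\widehat S$ of $d$ features.
2. **Cleaning:** estimate the coefficients of those features by solving a sequence of quadratic programs.

The theorem concerns the second stage. Its statement treats $\beta^*$ as a vector in $\mathbb R^d$, which presupposes $S\subset\widehat S$, and we do the same. Let

$$\widehat\Gamma=\tfrac1N\boldsymbol X_{\widehat S}^T\boldsymbol X_{\widehat S},\qquad \widehat\gamma=\tfrac1N\boldsymbol X_{\widehat S}^T\mathbf y,$$

and let $\widetilde\Gamma_t$ be the sketched Gram matrix used at iteration $t$. Starting from some $\widetilde\beta_0$, the cleaning stage takes $\widetilde\beta_t$ to be any minimizer of

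$$q_t(\beta)=\tfrac12\beta^T\widetilde\Gamma_t\beta-\big(\widehat\gamma-\widehat\Gamma\widetilde\beta_{t-1}+\widetilde\Gamma_t\widetilde\beta_{t-1}\big)^T\beta$$

over $\mathbb B_1^d=\{\beta\in\mathbb R^d:\|\beta\|_1\le1\}$.

The analysis is deterministic: the $\widetilde\Gamma_t$ may be any symmetric positive semidefinite matrices that satisfy the conditions below. We write

$$\|v\|_{\widehat\Gamma}=(v^T\widehat\Gamma v)^{1/2},\qquad e_t=\widetilde\beta_t-\beta^*,\qquad w=\widehat\gamma-\widehat\Gamma\beta^*.$$

In this notation,

$$\nabla q_t(\widetilde\beta_t)=\widetilde\Gamma_te_t-(\widetilde\Gamma_t-\widehat\Gamma)e_{t-1}-w.\tag{1}$$

## 3 Theoretical properties of the cleaning stage

The assumptions concern the cone

$$K(S)=\{v\in\mathbb R^d:\|v_{S^c}\|_1\le\|v_S\|_1\}.$$

Fix $\alpha_1,\alpha_2>0$ and $\alpha_3\ge0$.

**Condition 3.1** (restricted eigenvalue). $\|v\|_{\widehat\Gamma}^2\ge\alpha_1\|v\|_2^2$ *for all* $v\in K(S)$.

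**Condition 3.2.** $v^T\widetilde\Gamma_tv\ge\alpha_2\|v\|_{\widehat\Gamma}^2$ *for all* $v\in K(S)$ *and each iteration* $t$.

**Condition 3.3.** $|u^T(\widetilde\Gamma_t-\widehat\Gamma)v|\le\alpha_3\|u\|_{\widehat\Gamma}\|v\|_{\widehat\Gamma}$ *for all* $u,v\in K(S)$ *and each iteration* $t$.

These are Conditions 3.2–3.4 of [9], with misprints in the quantifiers corrected. The sketched Gram matrix is written $\widehat\Gamma_t$ there. Our main result is the following.

**Theorem 3.4.** *Suppose $\|\beta^*\|_1=1$ and Conditions 3.1–3.3 hold. Set*

$$\rho=\frac{\alpha_3}{\alpha_2},\qquad \eta=\frac{2\sqrt s}{\alpha_2\sqrt{\alpha_1}}\|w\|_\infty .$$

*Then for every $t\ge2$, and also for $t=1$ if $\widetilde\beta_0\in\mathbb B_1^d$,*

$$\|e_t\|_{\widehat\Gamma}\le\rho\|e_{t-1}\|_{\widehat\Gamma}+\eta.\tag{2}$$

*Consequently, if $\rho<1$, then for every $t\ge1$,*

$$\|e_t\|_{\widehat\Gamma}\le\rho^{t-1}\|e_1\|_{\widehat\Gamma}+\frac{\eta}{1-\rho}.\tag{3}$$

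To read the bound, first take $\widetilde\Gamma_t=\widehat\Gamma$. Then each iterate is a lasso estimator on the screened features, we may take $\alpha_2=1$ and $\alpha_3=0$, and (2) is the usual prediction bound $2\sqrt{s/\alpha_1}\,\|w\|_\infty$. Sketching adds a geometrically decaying term and multiplies this bound by $1/(\alpha_2-\alpha_3)$. The theorem of [9] is an immediate consequence.

**Corollary 3.5** (Theorem 3.5 of [9]). *Under the assumptions of Theorem 3.4, let $c_\gamma\ge1$ and suppose $\gamma=c_\gamma\alpha_3/\alpha_2<1$. Then for every $t\ge1$,*

$$\|\widetilde\beta_t-\beta^*\|_{\widehat\Gamma}\le\gamma^{t-1}\|\widetilde\beta_1-\beta^*\|_{\widehat\Gamma}+\frac{\epsilon_{\mathsf{st}}(N,D)}{1-\gamma},\tag{4}$$

*where*

$$\epsilon_{\mathsf{st}}(N,D)=\frac{2(1+12\alpha_3)\lambda_{\max}(\widehat\Gamma)^{1/2}}{\alpha_2\sqrt s}\|\widehat\beta-\beta^*\|_1+\frac{24\sqrt s}{\alpha_2\sqrt{\alpha_1}}\|\widehat\Gamma\beta^*-\widehat\gamma\|_\infty .$$

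In [9], inequality (4) is asserted for an unspecified absolute constant $c_\gamma$, and only as long as $\|e_t\|_{\widehat\Gamma}\ge\sqrt{L/s}\,\|\widehat\beta-\beta^*\|_1$. We do not use this hypothesis, so the value of $L$ is immaterial. The requirement $\gamma<1$ is also made in [9], in the discussion following the theorem.

**Proof of Theorem 3.4.** Every $\beta\in\mathbb B_1^d$ satisfies

$$\|(\beta-\beta^*)_{S^c}\|_1=\|\beta_{S^c}\|_1\le\|\beta^*\|_1-\|\beta_S\|_1\le\|(\beta-\beta^*)_S\|_1 .$$

Hence $e_{t-1},e_t\in K(S)$. By Cauchy–Schwarz and Condition 3.1,

$$\|e_t\|_1\le2\|(e_t)_S\|_1\le2\sqrt{s/\alpha_1}\,\|e_t\|_{\widehat\Gamma}.$$

Since $\widetilde\beta_t$ minimizes $q_t$ on the segment joining it to $\beta^*$, we have $e_t^T\nabla q_t(\widetilde\beta_t)\le0$. Combining this with (1), Conditions 3.2 and 3.3, and Hölder's inequality gives

$$\begin{aligned}
\alpha_2\|e_t\|_{\widehat\Gamma}^2\le e_t^T\widetilde\Gamma_te_t
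&\le e_t^T(\widetilde\Gamma_t-\widehat\Gamma)e_{t-1}+e_t^Tw\\
&\le\Big(\alpha_3\|e_{t-1}\|_{\widehat\Gamma}+2\sqrt{s/\alpha_1}\,\|w\|_\infty\Big)\|e_t\|_{\widehat\Gamma}.
\end{aligned}\tag{5}$$

If $\|e_t\|_{\widehat\Gamma}=0$, then (2) is trivial. Otherwise, divide by $\alpha_2\|e_t\|_{\widehat\Gamma}$. Iterating (2) and summing the geometric series gives (3). ∎

**Proof of Corollary 3.5.** Apply (3), noting that $\rho\le\gamma<1$ and $\eta\le\epsilon_{\mathsf{st}}(N,D)$. ∎

## 4 Complementary results

The proof of the theorem of [9] is now complete. In this section we examine its constants and the role of the scaling $\|\beta^*\|_1=1$.

### 4.1 Sharpness of the constants

The following example shows that neither $\rho$ nor $\eta$ in (2) can be multiplied by an absolute constant smaller than $1$.

Fix $a>1$, an integer $k\ge1$ and $\sigma\in[0,\frac12]$. Take $d=k+1$, $s=1$ and

$$\beta^*=(1,0,\dots,0),\qquad\widehat\Gamma=I,\qquad\widetilde\Gamma_t=aI,\qquad w=\sigma(-1,1,\dots,1).$$

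These data arise from $N=D=d$, $\boldsymbol X=\sqrt N I$ and $\boldsymbol\epsilon=\sqrt Nw$. The conditions hold with $(\alpha_1,\alpha_2,\alpha_3)=(1,a,a-1)$, so $\rho=1-1/a$ and $\eta=2\sigma/a$. With $v=(-1,\frac1k,\dots,\frac1k)$, we can write

$$w=\lambda\mathbf 1+\mu v,\qquad \lambda=\frac{(k-1)\sigma}{k+1}\ge0,\qquad\mu=\frac{2k\sigma}{k+1}\in[0,1].$$

Define $x_0=1$ and $x_t=\rho x_{t-1}+(1-\rho)\mu$, so that $x_t\in(0,1]$. Start from $\widetilde\beta_0=\beta^*+v$.

We claim that $\widetilde\beta_t=\beta^*+x_tv$ for all $t$. Assuming this for $t-1$, the gradient of $q_t$ at $\beta^*+x_tv$ is

$$\big(ax_t-(a-1)x_{t-1}\big)v-w=-\lambda\mathbf 1.$$

The point $\beta^*+x_tv$ has nonnegative entries summing to $1$, so it maximizes $\mathbf 1^T\beta$ over $\mathbb B_1^d$. It therefore minimizes the strictly convex function $q_t$, which proves the claim. Since $\|v\|_2^2=(k+1)/k$,

$$\|e_t\|_{\widehat\Gamma}=\rho\|e_{t-1}\|_{\widehat\Gamma}+\sqrt{\tfrac{k}{k+1}}\;\eta .$$

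Taking $\sigma>0$ and $k\to\infty$ shows that the constant in $\eta$ is sharp. Taking $\sigma=0$ shows that $\rho$ is sharp. In the latter case $\widehat\beta=\beta^*$, so both $\epsilon_{\mathsf{st}}(N,D)$ and the threshold in [9] vanish, and (4) fails at $t=2$ for every $c_\gamma<1$. Thus Corollary 3.5 covers every value of $c_\gamma$ for which (4) follows from the conditions.

### 4.2 Impact of the normalization

Suppose the radius of the ball exceeds $\|\beta^*\|_1$. The same argument applies after moving the test point to the boundary, a device also used in [5, Theorem 2.6].

**Proposition 4.1.** *Suppose $\|\beta^*\|_1=1-r$ with $r\ge0$. Let $S$ be a set of exactly $s\ge1$ indices containing the support of $\beta^*$, and suppose Conditions 3.1–3.3 hold. Then (2), and (3) when $\rho<1$, hold with $\eta$ replaced by*

$$\eta'=\eta+\frac{2(1+\alpha_3)\lambda_{\max}(\widehat\Gamma)^{1/2}}{\alpha_2\sqrt s}\,r .$$

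If the lasso constraint is active, then $r=\|\widehat\beta\|_1-\|\beta^*\|_1\le\|\widehat\beta-\beta^*\|_1$, and so $\eta'\le\epsilon_{\mathsf{st}}(N,D)$. In that case (4) remains valid, for $c_\gamma\ge1$ and $\gamma<1$, in the more general setting of the proposition.

**Proof.** Form $b$ by increasing the modulus of each coordinate of $\beta^*$ in $S$ by $r/s$. Then $b$ is supported in $S$, $\|b\|_1=1$, and

$$\delta:=\|b-\beta^*\|_{\widehat\Gamma}\le\lambda_{\max}(\widehat\Gamma)^{1/2}\,r/\sqrt s.$$

Repeat the proof of Theorem 3.4 with $f_t=\widetilde\beta_t-b$ in place of $e_t$. The vector $w$ becomes $w-\widehat\Gamma(b-\beta^*)$. By Cauchy–Schwarz, this adds at most $\delta\|f_t\|_{\widehat\Gamma}$ to the right side of (5), so

$$\|f_t\|_{\widehat\Gamma}\le\rho\|f_{t-1}\|_{\widehat\Gamma}+\eta+\delta/\alpha_2.$$

Two applications of the triangle inequality give

$$\|e_t\|_{\widehat\Gamma}\le\rho\|e_{t-1}\|_{\widehat\Gamma}+\eta+\frac{1+\alpha_2+\alpha_3}{\alpha_2}\,\delta .$$

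Finally, $b\in K(S)$ and $\|b\|_{\widehat\Gamma}>0$ by Condition 3.1. Conditions 3.2 and 3.3, applied to $b$, then give $\alpha_2\le1+\alpha_3$. This proves (2) with $\eta'$, and (3) follows as before. ∎

## 5 Conclusion and discussion

Under the conditions of [9], linear convergence of the cleaning stage follows from testing one optimality condition at the true coefficients. The resulting bound implies the original theorem and can replace it wherever it is used. The probability that screening succeeds, and that a random sketch satisfies Conditions 3.2 and 3.3, are separate questions that we have not revisited.
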